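# How Much Can Be Kept: Sharp Limits of Postprocessing for Isotropic Word Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

The all-but-the-top algorithm of Mu and Viswanath centers a set of word vectors and nulls their top principal components, with the aim of making the partition function nearly constant on the unit sphere. We determine how far this can be improved by *any* choice of nulled directions. The results are worst-case over vocabularies of any size whose centered vectors in $\mathbb R^d$ have norm at most $R$, with isotropy measured on the retained subspace. For $R\ge3$, $\epsilon\le1$ and $d\ge e^R/\epsilon$, all-but-the-top must null $\Theta(e^R/\epsilon)$ directions to reach error $\epsilon$, while the best choice nulls $\Theta(e^R/(R\epsilon))$. For every $R$, we find the number of dimensions that can be kept as $d\to\infty$, up to a factor $1+o(1)$ and an additive constant. It is $d\log^2d/R^2$ when $\log d\le R\ll\sqrt{d\log d}$. Slightly below the threshold every vocabulary can be given isotropy $1-o(1)$. Slightly above it, we construct a vocabulary on which every translation and projection gives isotropy $o(1)$.

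## 1 Introduction

Word representations are seldom spread evenly in space. Mu and Viswanath (2018) found that popular representations have a large mean and a few dominant directions, and that deleting both improves many benchmarks. They interpreted the operation through the partition function $Z(c)=\sum_w\exp(c^\top v(w))$ of the RAND-WALK model (Arora et al., 2016). Their measure of isotropy is the ratio of the smallest to the largest value of $Z$ on the unit sphere. They motivate the algorithm by a second order expansion of $Z$, and recommend nulling about $d/100$ directions.

In this paper we ask what nulling can achieve for the measure itself, with no expansion.

**Observation** The answer is governed by the largest norm $R$ of a centered word vector.

- If $R$ is well below $\log d$, nulling about $e^R$ top principal components works for every vocabulary.
- If $R$ is well above $\log d$, there is a vocabulary on which nulling principal components fails whenever two or more of them are kept.

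**Implication** Long vectors require other directions. We draw the retained subspace from a log-concave distribution that penalizes long projected words. The resulting guarantee does not depend on the size of the vocabulary.

**Examples** We construct vocabularies that match our guarantees. The two sides together give the following.

- For *short vectors*, the number of directions nulled by all-but-the-top can be reduced by a factor of order $R$, and no further (Theorem 2.1).
- For *every norm*, an explicit function of $d$ and $R$ gives the number of dimensions that can be kept, up to a factor $1+o(1)$ and an additive constant (Theorem 2.2). At the RAND-WALK scale $R=\sqrt d$ this number is $(1+o(1))\log^2d$.
- The *rule of thumb* $d/100$ works on all vocabularies up to $R\approx\log d$. The best choice of $d/100$ directions extends this range only to $R\approx1.005\log d$.

All statements concern the worst case, and the last two are asymptotic in $d$.

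**Related Work.** Arora et al. (2016) show that $Z(c)$ concentrates for most $c$ when the words come from an isotropic prior, and Mu and Viswanath (2018) study a relaxation of that prior. We assume no prior and control every $c$ in the retained subspace. Anisotropy in later models is documented by Gao et al. (2019) and Ethayarajh (2019). Rudman et al. (2022) criticize the partition function measure. Yokoi et al. (2024) extend the second order argument to frequency-weighted whitening.

Mathematically, our question is a version of Dvoretzky's theorem for $\log Z$. Since this function is $R$-Lipschitz, the concentration method (Milman, 1971; Schechtman, 1989) keeps on the order of $\epsilon^2d/R^2$ dimensions with error $\epsilon$. This is the best earlier guarantee we know that applies directly to all vocabularies, and it gives nothing at the RAND-WALK scale. We gain a factor of order $\log^2d$ for $\log d\le R\le\sqrt d$, cover all larger norms, and identify the leading constant.

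Klartag (2010) and Meckes (2012) obtain nearly radial marginals of a measure, in distances that do not by themselves control exponential moments. Klartag and Moshe (2026) recently proved a polynomial bound in the classical Dvoretzky theorem. We associate the idea of adapting the law of the subspace to the function with this line of work, and claim no priority for it. Our threshold is a Wills functional in the Gaussian form of Vitale (1996). Deriving tail bounds from variance bounds along log-concave tilts is a known technique (Fradelizi et al., 2016), and the cross-polytope is a classical extremal example.

## 2 Postprocessing

A *vocabulary* is a finite family $\{v(w):w\in\mathcal V\}$ in $\mathbb R^d$. Its mean is $\mu$ and its *radius* is $\max_w\|v(w)-\mu\|$. A *postprocessing* subtracts a vector $b$ and applies the orthogonal projection $P_E$ onto a nonzero subspace $E$. It keeps $k=\dim E$ dimensions and nulls $D=d-k$. The isotropy of its output is

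$$
I(E,b)=\frac{\min_{c\in E,\|c\|=1}\sum_w\exp(c^\top(v(w)-b))}{\max_{c\in E,\|c\|=1}\sum_w\exp(c^\top(v(w)-b))},\qquad I(E)=I(E,\mu).
$$

Passing to a subspace of $E$ can only increase $I$. Letting $c$ range over the whole sphere of $\mathbb R^d$ for the processed vectors can only decrease it, so our negative results also hold under that convention. We do not allow rescaling, because shrinking any vocabulary sends $I$ to 1.

All-but-the-top takes $b=\mu$ and nulls the top $D$ principal components. Let $D_{\rm top}$ be the least $D$ with which it reaches $I\ge1/(1+\epsilon)$ on every vocabulary of radius at most $R$ in $\mathbb R^d$. Let $D_{\rm opt}$ be the same number when $E$ and $b$ are chosen optimally for each vocabulary.

**Theorem 2.1.** *Let $R\ge3$, $0<\epsilon\le1$ and $d\ge e^R/\epsilon$. Then*

$$
\frac{e^R}{16\epsilon}\le D_{\rm top}\le\frac{e^R}{\epsilon},\qquad
\frac{e^R}{16R\epsilon}\le D_{\rm opt}\le\frac{197e^R}{R\epsilon}.
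$$

For longer vectors we count the dimensions that survive. Logarithms are natural, and $s=R/\sqrt d$ throughout. Put

$$
\Lambda(k,s)=\frac12\int_0^s\left(\sqrt{x^2+4k}-x\right)dx ,
$$

and let $\kappa=\kappa(d,R)$ be the unique positive solution of $\Lambda(\kappa,s)=\log d$. Our main result is the following.

**Theorem 2.2.** *For every $\delta\in(0,1)$ there is $d_0$ such that the following hold for all $d\ge d_0$ and all $R>0$.*

*(a) Let $k$ be an integer with $1\le k\le(1-\delta)\min\{d,\kappa\}-4$. Every vocabulary of radius at most $R$ has a $k$-dimensional subspace $E$ with $I(E)\ge1-d^{-\delta/20}$.*

*(b) There is a vocabulary of radius at most $R$ such that $I(E,b)\le d^{-\delta/20}$ for every $b$ and every $E$ with $\dim E\ge(1+\delta)\kappa+5$.*

Theorems 2.1 and 2.2 are proved in Appendices B and C, using the examples of Section 3. Table 1 evaluates the threshold. Its last column comes from Theorem 2.1 and Proposition 3.2.

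| Radius $R$ | Best choice of directions | Nulling principal components |
|---|---|---|
| $R\le(1-\delta)\log d$ | $d$ | $d$ |
| $(1+\delta)\log d\le R\ll\sqrt{d\log d}$ | $d\log^2d/R^2$ | at most 1 |
| $R=a\sqrt{d\log d}$ | $\log d/h(\tau)$ | at most 1 |
| $R\gg\sqrt{d\log d}$ | $\log d/\log(R/\sqrt{d\log d})+O(1)$ | at most 1 |

*Table 1: Dimensions that can be kept in the worst case, up to a factor $1+o(1)$, for any fixed target isotropy in $(0,1)$. Here $\delta$ and $a$ are fixed, $h(\tau)=\tau+(1-e^{-2\tau})/2$, and $\tau>0$ solves $4\sinh^2\tau=a^2h(\tau)$.*

### 2.1 Algorithm

A uniformly random subspace cannot give Theorem 2.2(a). For the two words $\pm v$ and $k\ge2$ we have $I(E)=1/\cosh\|P_Ev\|$, which is typically small once $k\gg d/R^2$. We therefore let the words repel the subspace. Write $\mathbb E_w$ for the average over the vocabulary.

> **Algorithm 1: Postprocessing with a penalized random frame.**
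>
> **Input:** a vocabulary of radius at most $R$ and a dimension $k$.
>
> 1. Subtract the mean from every vector. Set $L=1+s^2+s\sqrt k$ and $\sigma=1+1/L$.
> 2. For $G\in\mathbb R^{d\times k}$ let $U(G)=\mathbb E_w\cosh\|G^\top v(w)\|$. Let $\nu_\beta$ have density proportional to $e^{-V}$, where $V(G)=\frac{d}{2\sigma^2}\|G\|_F^2+\beta U(G)$.
> 3. Choose $\beta>0$ with $\beta\,\mathbb E_{\nu_\beta}U=dk/(16L^2)$, and draw $G$ from $\nu_\beta$.
>
> **Output:** the projections of the vectors onto the column space $E$ of $G$.

Such a $\beta$ exists because $\beta\,\mathbb E_{\nu_\beta}U$ is continuous in $\beta$, vanishes at $0$, and is at least $\beta$. For a standard Gaussian vector $g$ in $\mathbb R^k$, define

$$
W_k(s)=e^{-s^2/2}\,\mathbb E\,e^{s\|g\|}.
$$

**Lemma 2.3.** *There is an absolute constant $C$ with the following property. If $k\ge1$, $0<\epsilon\le1$ and*

$$
d\ge C\epsilon^{-2}L^2\left(k+W_k(s)\log d\right),\tag{1}
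$$

*then with probability at least $1/2$, Algorithm 1 returns a $k$-dimensional $E$ with $I(E)\ge1-\epsilon$.*

**Significance of the Penalty** The Hessian of $U$ dominates the Hessian of the normalized partition function, up to a constant, in all directions $c$ at once. As a result, each value of $Z$, suitably scaled, concentrates like a Poisson variable. The proof is in Appendix C.1.

### 2.2 The Threshold as a Peak-to-Average Ratio

A word of norm $R$ projects onto a random $k$-dimensional subspace roughly as $sg$. Its expected contribution to $Z$ in a fixed direction is $e^{s^2/2}$. In its own direction the expected contribution is $\mathbb Ee^{s\|g\|}$. The ratio of the two is $W_k(s)$, and Lemma A.2 shows that

$$
\Lambda(k-1,s)\le\log W_k(s)\le\Lambda(k,s).
$$

Informally, then, Theorem 2.2 says that a vocabulary can always be made isotropic until this ratio reaches about $d$.

## 3 Examples

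All our examples are *symmetric*: they consist of pairs $\pm v_1,\dots,\pm v_N$. For a centered vocabulary write $z(c)=\mathbb E_we^{c^\top v(w)}$. Let $\Phi(r)=\mathbb Ee^{r\theta_1}$, where $\theta$ is uniform on the unit sphere of $\mathbb R^k$. For $r,t\ge0$,

$$
0\le\Phi'(r)\le\Phi(r),\qquad \Phi(r)\le e^{r^2/(2k)},\qquad \mathbb E\,\Phi(t\|g\|)=e^{t^2/2}.\tag{2}
$$

The middle bound follows from $\mathbb E\theta_1^{2j}\le(2j-1)!!/k^j$. By the first bound, $\Phi(r)e^{-r}$ is nonincreasing.

**Lemma 3.1.** *For a symmetric vocabulary, $I(E,b)\le I(E)$ for all $b$. If $\dim E=k$ and $\max_i\|P_Ev_i\|\ge r\ge0$, then*

$$
I(E)\le2e^{-r}\sum_{i=1}^N\Phi\left(\min\{\|P_Ev_i\|,r\}\right).
$$

*Proof.* The function $Z$ is even, and subtracting $b$ multiplies its values at $c$ and $-c$ by reciprocal factors. This can neither lower the maximum nor raise the minimum.

Let $\xi_i=\|P_Ev_i\|$ and $\rho=\max_i\xi_i$. On the unit sphere of $E$, the maximum of $Z$ is at least $e^\rho$ and its average is $2\sum_i\Phi(\xi_i)$. If $\xi_i\le r$, then $\Phi(\xi_i)e^{-\rho}\le\Phi(\xi_i)e^{-r}$. Otherwise $\Phi(\xi_i)e^{-\rho}\le\Phi(\xi_i)e^{-\xi_i}\le\Phi(r)e^{-r}$. ∎

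**Principal Components** When the words lie along the principal axes, nulling an axis does nothing to shorten the other words.

**Proposition 3.2.** *For $R\ge2$ and $d\ge2$, there is a vocabulary of radius at most $R$ such that*

$$
I(E,b)\le6de^{-R}+11e^{-R/4}
$$

*for every $b$ and every $E$ spanned by two or more principal components.*

*Proof.* Take $\pm a_ie_i$ for $i\le d$, with distinct $a_i\in[R-1,R]$. The principal components are the $e_i$. If $E$ contains $e_i$ and $e_j$, then $z(e_i)\ge e^{R-1}/(2d)$ and $z((e_i+e_j)/\sqrt2)\le1+2e^{R/\sqrt2}/d$. Divide, and apply the first part of Lemma 3.1. ∎

**The Cross-Polytope** Take the words $\pm Re_1,\dots,\pm Re_d$. Since $\sum_i\|P_Ee_i\|^2=k$, some word keeps norm at least $s\sqrt k$ in any $k$-dimensional $E$. Lemma 3.1 and (2) give

$$
I(E,b)\le2d\exp\left(-r+\frac{r^2}{2k}\right)\qquad\text{for }0\le r\le s\sqrt k.\tag{3}
$$

This matches Theorem 2.2(a) when $k$ is much larger than $\log d$.

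**A Gaussian Vocabulary** For smaller $k$, the bound (3) does not give the right constant. We use independent Gaussian words and tune their number. There must be enough of them that every subspace sees unusually long projected words. There must also be few enough that those words stand out from the rest. Appendix C.3 shows that both requirements can be met just above the threshold.

**Discussion** Take $D=\lfloor d/100\rfloor$ and let $d\to\infty$. By (5) below, all-but-the-top gives $I\to1$ on all vocabularies when $\log d-R\to\infty$. By Proposition 3.2, it can give $I\to0$ when $R-\log d\to\infty$. For optimally chosen directions, Theorem 2.2 places the transition at $\kappa\sim0.99d$, that is, at $R\sim\log d/\sqrt{0.99}$.

## 4 Conclusion

In the worst case, all-but-the-top is a factor of order $R$ from optimal for short vectors, and it can fail entirely once the norms pass $\log d$. Other directions still work there, and Theorem 2.2 gives the number of dimensions they can keep. The results concern the partition function measure only. They make no prediction about downstream accuracy, and the constants in Theorem 2.2 are too large to be informative at $d=300$.

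# Appendix

Throughout, we translate the vocabulary so that $\mu=0$.

## A Estimates for the Threshold

Write $\tau(k,s)=\operatorname{arsinh}(s/(2\sqrt k))$. Thus $s=\sqrt k(e^\tau-e^{-\tau})$ and $e^\tau\ge\max\{1,s/\sqrt k\}$.

**Lemma A.1.** *For $\lambda\ge1$ and $0\le k<K$:*

*(i) $\sqrt\lambda\,\Lambda(k,s)\le\Lambda(\lambda k,s)\le\lambda\Lambda(k,s)$, and $\Lambda(k,\lambda s)\le\lambda\Lambda(k,s)$;*

*(ii) $\Lambda(K,s)-\Lambda(k,s)\ge(K-k)\tau(K,s)$, and in particular $\Lambda(K,s)\ge K\tau(K,s)$;*

*(iii) $s\sqrt k-s^2/4\le\Lambda(k,s)\le s\sqrt k$.*

*Proof.* The integrand of $\Lambda$, with its factor $1/2$, equals $2k/(x+\sqrt{x^2+4k})$. It decreases in $x$, and replacing $k$ by $\lambda k$ multiplies it by a factor in $[\sqrt\lambda,\lambda]$. This gives (i). It lies between $\sqrt k-x/2$ and $\sqrt k$, which gives (iii). Finally, $\partial_k\Lambda=\tau(k,s)$ decreases in $k$ and $\Lambda(0,s)=0$, which gives (ii). ∎

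**The entries of Table 1.** By (iii), $\log d\le s\sqrt\kappa\le\log d+s^2/4$, which gives the first two rows. The substitution $x=2\sqrt k\sinh u$ gives $\Lambda(k,s)=k\,h(\tau(k,s))$. Hence, with $a=R/\sqrt{d\log d}$ and $\tau=\tau(\kappa,s)$, we have $\kappa=\log d/h(\tau)$ and $4\sinh^2\tau=a^2h(\tau)$. This is the third row. As $a\to\infty$ we get $h(\tau)\sim\tau\sim\log a$, which is the fourth.

**Lemma A.2.** *Let $k\ge1$ and $t\ge0$. Let $\gamma$ have density proportional to $x^{k-1}e^{tx-x^2/2}$ on $x>0$, and put $m=\mathbb E\gamma$. Then*

$$
k-1\le m(m-t)\le k,\qquad \operatorname{Var}\gamma\le1,\qquad 0\le(\log W_k)'(t)=m-t\le\sqrt k,
$$

*and $\Lambda(k-1,t)\le\log W_k(t)\le\Lambda(k,t)$.*

*Proof.* Integration by parts gives $\mathbb E\gamma^2=k+tm$, so $\operatorname{Var}\gamma=k-m(m-t)$. For $k\ge2$ it also gives $m-t=(k-1)\mathbb E\gamma^{-1}\ge(k-1)/m$. For $k=1$ the boundary term gives $m-t>0$. The first two claims follow.

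The variable $\gamma$ is $\|g\|$ reweighted by $e^{t\|g\|}$, so $(\log W_k)'(t)=m-t$. Solving the two quadratic inequalities places $m-t$ between the integrands of $\Lambda(k-1,\cdot)$ and $\Lambda(k,\cdot)$ at $t$. Now integrate from $W_k(0)=1$. ∎

## B Proof of Theorem 2.1

Let $\chi(x)=e^x-1-x$ and $\omega(r)=\chi(r)/r^2$, with $\omega(0)=1/2$. The power series shows that $\omega$ increases on $[0,\infty)$ and that

$$
0\le\chi(x)\le\omega(r)x^2\qquad\text{for }|x|\le r.\tag{4}
$$

Since the mean is zero, $z(c)=1+\mathbb E_w\chi(c^\top v(w))$.

**Step 1:** the upper bound for all-but-the-top. The covariance has trace at most $R^2$, so its $(D+1)$-th eigenvalue is at most $R^2/(D+1)$. For a unit vector $c$ orthogonal to the top $D$ components, (4) gives

$$
1\le z(c)\le1+\frac{\chi(R)}{D+1}.\tag{5}
$$

Take $D=\lfloor\chi(R)/\epsilon\rfloor$, which is less than $e^R/\epsilon\le d$.

**Step 2:** the upper bound for the best directions. Let $q=\lceil R\rceil$ and start with $E=\mathbb R^d$. Call a unit vector $c\in E$ *bad* if $z(c)>1+\epsilon$. Take a maximal orthonormal family of bad vectors.

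- If it has fewer than $q$ members, null all of them and stop. By maximality no bad vector remains.
- Otherwise take $q$ members $c_1,\dots,c_q$, null the single direction $c=q^{-1/2}\sum_j\pm c_j$, and repeat.

We claim that in the second case the signs can be chosen to lower the potential

$$
\mathbb E_w\phi(\|P_Ev(w)\|),\qquad \phi(r)=192e^r+R\,\omega(R/2)\,r^2,
$$

by more than $R\epsilon$.

Choose the signs at random. Fix a word $v$ with $r=\|P_Ev\|>0$, and put $x_j=c_j^\top v$ and $x=c^\top v$. Then $a:=\mathbb Ex^2=q^{-1}\sum_jx_j^2\le r^2/q\le r$ and $\mathbb Ex^4\le3a^2$. By the Paley–Zygmund inequality, $x^2\ge a/2$ with probability at least $1/12$. On this event the new norm $\sqrt{r^2-x^2}$ is at most $r-a/(4r)$, so $e^r$ drops by at least $ae^r/(8r)$. The expected drop in $\phi$ is therefore at least

$$
a\left(\frac{2e^r}{r}+R\,\omega(R/2)\right)\ge Ra\,\omega(r)\ge\frac Rq\sum_j\chi(x_j).
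$$

The first inequality uses the first summand if $r\ge R/2$ and the second summand otherwise. The second inequality is (4). Averaging over the words proves the claim.

The potential is positive and starts at no more than $192e^R+4Re^{R/2}\le196e^R$. So at most $196e^R/(R\epsilon)+R\le197e^R/(R\epsilon)$ directions are nulled. If this number is at least $d$, the stated bound already follows from Step 1.

**Step 3:** the lower bounds. Let $N=\lfloor e^R/(8\epsilon)\rfloor$, so that $e^R/(16\epsilon)\le N\le d/8$. For $R\ge3$ we have $\cosh(R-1)-1>e^R/8\ge N\epsilon$.

First take the words $\pm a_ie_i$ for $i\le N$, with $R\ge a_1>\dots>a_N\ge R-1$. If $D<N$, all-but-the-top keeps $e_N$ and $e_d$. We have $z(e_N)>1+\epsilon$ and $z(e_d)=1$, so $D_{\rm top}\ge N$.

Next take the words $\pm Re_i$ for $i\le N$, and any $E$ of codimension $D\le N/R$. The space $E$ contains a unit vector orthogonal to all the words, and there $z=1$. Since $\sum_{i\le N}\|P_Ee_i\|^2\ge N-D$, some $i$ has $\|P_Ee_i\|\ge1-1/R$. In the direction of $P_Ee_i$,

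$$
z\ge1+\frac{\cosh(R-1)-1}{N}>1+\epsilon .
$$

By Lemma 3.1 no translation helps, so $D_{\rm opt}>N/R$. ∎

## C Proof of Theorem 2.2

We use three published facts.

- **Prékopa (1973).** Integrating out some of the variables of a log-concave function gives a log-concave function.
- **Brascamp and Lieb (1976).** Under a density proportional to $e^{-V}$ with $\nabla^2V\succ0$, every smooth square-integrable $F$ satisfies $\operatorname{Var}F\le\mathbb E[\nabla F^\top(\nabla^2V)^{-1}\nabla F]$.
- **Concentration (Ledoux, 2001).** If moreover $\nabla^2V\succeq a\,\mathrm{Id}$ with $a>0$ and $F$ is 1-Lipschitz, then $\operatorname{Var}F\le1/a$ and $\Pr(|F-\mathbb EF|\ge x)\le2e^{-ax^2/2}$.

We also use the volume bound: for $0<x\le1$, a subset of the unit ball of an $n$-dimensional normed space contains an $x$-net of size at most $(3/x)^n$.

### C.1 Proof of Lemma 2.3

Put $\eta=\epsilon/13$, $\Delta=80\sqrt{k/d}$ and $W=W_k(s)$. For $C$ large, (1) implies

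$$
\Delta\le\eta/L,\qquad R\le\sqrt{Ld}\le d,\qquad 3d^{-2}\le\eta .
$$

The function $U$ is smooth and convex, and $\nu_\beta$ is invariant under $G\mapsto GO$ for every orthogonal $k\times k$ matrix $O$. Let $\rho=\|G^\top v(w)\|$, where $G\sim\nu_\beta$ and $w$ is an independent uniform word. By the invariance, for $\|y\|=x$,

$$
\mathbb E\,z(Gy)=f(x):=\mathbb E\,\Phi(x\rho).
$$

**Step 1:** comparison with a Gaussian word. Let $A>0$ be a function such that $A(r)e^{-r}$ is nonincreasing on $r\ge0$. Then

$$
\mathbb E[\rho A(\rho)]\le4L\,\mathbb EA(\rho),\qquad \mathbb Ee^\rho\le eWf(1).\tag{6}
$$

*Proof.* Both inequalities are linear in the law of $\rho$, so we may fix the word $v$. The case $v=0$ is immediate, since $W\ge1$.

For $v\ne0$, write $G=vu^\top/\|v\|^2+G_\perp$ with $u=G^\top v$. Under the Gaussian law $\nu_0$, the parts $u$ and $G_\perp$ are independent, and $u$ has covariance $(\sigma^2\|v\|^2/d)\,\mathrm{Id}$. Under $\nu_\beta$, the density of $u$ relative to this Gaussian is proportional to the average of $e^{-\beta U}$ over $G_\perp$. That function of $u$ is log-concave by Prékopa's theorem and rotation invariant. It is therefore nonincreasing in $\|u\|$.

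Since $\|v\|/\sqrt d\le s$, the law of $\rho$ also has a nonincreasing density relative to the law of $\xi=\sigma s\|g\|$. Let $\xi'$ be $\xi$ reweighted by $e^\xi$. The law of $\rho$ reweighted by $A(\rho)$ has a nonincreasing density relative to that of $\xi'$, so it is stochastically smaller than $\xi'$. By Lemma A.2, $\mathbb E\xi'\le\sigma s(\sigma s+\sqrt k)\le4L$. This proves the first inequality.

For the second, take $A(r)=e^r$ and apply the stochastic ordering to the nonincreasing function $\Phi(r)e^{-r}$:

$$
\frac{\mathbb E\Phi(\rho)}{\mathbb Ee^\rho}\ge\frac{\mathbb E\Phi(\xi)}{\mathbb Ee^\xi}=\frac1{W_k(\sigma s)}.
$$

Lemma A.2 gives $W_k(\sigma s)\le e^{s\sqrt k/L}W\le eW$. ∎

Apply (6) with $A(r)=\Phi(xr)$, and use $0\le\Phi'\le\Phi$. Also note that $\mathbb EU\le\mathbb Ee^\rho$. With the choice of $\beta$ we obtain

$$
0\le(\log f)'\le4L\ \text{ on }[0,1],\qquad \beta f(1)\ge\frac{dk}{16eL^2W}.\tag{7}
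$$

**Step 2:** the frame is nearly orthogonal. Let $\alpha=(\mathbb E\|G\|_F^2/k)^{1/2}$. Then $1+1/(2L)\le\alpha\le1+1/L$. With probability at least $3/4$, all singular values of $G$ lie in $[\alpha-\Delta,\alpha+\Delta]$.

*Proof.* Integration by parts gives $\mathbb E\langle G,\nabla V\rangle=dk$, that is,

$$
\frac{dk\,\alpha^2}{\sigma^2}+\beta\,\mathbb E[\rho\sinh\rho]=dk .
$$

By (6) with $A=\cosh$, the second term lies between $0$ and $4L\beta\,\mathbb EU=dk/(4L)$. Hence $\sigma\ge\alpha\ge\sigma(1-1/(4L))\ge1+1/(2L)$.

For a unit vector $y$, the function $G\mapsto\|Gy\|$ is 1-Lipschitz and has second moment $\alpha^2$. Since $\nabla^2V\succeq(d/4)\,\mathrm{Id}$, its mean is within $2/\sqrt d$ of $\alpha$. It deviates from its mean by more than $6\sqrt{k/d}$ with probability at most $2e^{-4.5k}$.

Take a $1/4$-net of the unit sphere of $\mathbb R^k$ with at most $9^k$ points. With probability at least $3/4$, every net point has $|\|Gy\|-\alpha|\le\Delta/10$, and so $|\|Gy\|^2-\alpha^2|\le\Delta/2$. The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. Thus $\|G^\top G-\alpha^2\mathrm{Id}\|\le\Delta$. The claim follows because $\alpha\ge1$. ∎

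**Step 3:** the penalty dominates every direction. For $\|y\|\le1$, the function $X(G)=z(Gy)$ satisfies

$$
\frac{\nabla X\,\nabla X^\top}{X}\preceq\nabla^2X\preceq4\nabla^2U.\tag{8}
$$

*Proof.* Since $X$ is an average of exponentials of linear functions, the first inequality is Cauchy–Schwarz.

Let $Q(u)$ be the Hessian of $u\mapsto\cosh\|u\|$. For the second inequality it suffices to show $e^{u^\top y}yy^\top\preceq4Q(u)$ for all $u$, substitute $u=G^\top v(w)$, and average over $w$. Equivalently, we need $e^{u^\top y}\,y^\top Q(u)^{-1}y\le4$.

By continuity assume $r=\|u\|>0$, and put $a=u^\top y/r$. The eigenvalues of $Q(u)$ are $\cosh r$ along $u$ and $\sinh(r)/r$ across it. Using $r/\sinh r\le(1+2r)e^{-r}$,

$$
e^{u^\top y}\,y^\top Q(u)^{-1}y\le e^{ra}\left(\frac{a^2}{\cosh r}+\frac{r(1-a^2)}{\sinh r}\right)\le2+\bigl(1+4r(1-a)\bigr)e^{-r(1-a)}.
$$

This is less than 4, because $(1+4x)e^{-x}\le4e^{-3/4}<2$ for $x\ge0$. ∎

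**Step 4:** concentration in one direction. For $\|y\|=x\le1$,

$$
\Pr\bigl(|z(Gy)-f(x)|\ge\eta f(x)\bigr)\le2\exp\left(-\eta^2\beta f(x)/48\right).\tag{9}
$$

*Proof.* For $|\lambda|\le\beta/8$ let $\ell(\lambda)=\log\mathbb Ee^{\lambda X}$. It is finite because $0<X\le2U$. By (8),

$$
\nabla^2(V-\lambda X)\succeq\frac d{\sigma^2}\mathrm{Id}+\frac\beta8\,\frac{\nabla X\,\nabla X^\top}{X}.
$$

The Brascamp–Lieb inequality for the density proportional to $e^{-V+\lambda X}$ therefore bounds the variance of $X$ by $8/\beta$ times its mean. In other words, $\ell''\le(8/\beta)\ell'$.

Since $\ell'$ is positive and nondecreasing, it follows that $\ell'(\lambda)\le e\,\ell'(0)\le3f(x)$ on the whole interval. Hence $\ell(\lambda)\le\lambda f(x)+12\lambda^2f(x)/\beta$. Markov's inequality with $\lambda=\pm\eta\beta/24$ gives (9). ∎

**Step 5:** all directions at once. Let $J=[1/(\alpha+\Delta),\,1/(\alpha-\Delta)]$. By Step 2, $J\subset(0,1]$, its left endpoint is at least $1-2/L$, and its length is at most $2\Delta$. By (7), $\log f$ varies by at most $8L\Delta\le8\eta$ on $J$, and $f\ge e^{-8}f(1)$ there.

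Take a $d^{-3}$-net of the shell $\{y:\|y\|\in J\}$ with at most $(3d^3)^k$ points. By (7) and (9), the probability that some net point has $|z(Gy)/f(\|y\|)-1|\ge\eta$ is at most

$$
2(3d^3)^k\exp\left(-\frac{\eta^2dk}{768e^9L^2W}\right).
$$

For $C$ large, (1) makes this at most $1/4$. So with probability at least $1/2$ there is no such net point and the event of Step 2 holds.

In that case $G$ has rank $k$ and norm at most 3. Every unit vector of $E$ is $Gy$ for some $y$ in the shell. Moving $y$ to the nearest net point changes $\log z(Gy)$ by at most $3Rd^{-3}\le\eta$. The oscillation of $\log z$ on the unit sphere of $E$ is therefore at most

$$
8\eta+2\eta+\log\frac{1+\eta}{1-\eta}\le13\eta=\epsilon .
$$

Thus $I(E)\ge e^{-\epsilon}\ge1-\epsilon$. ∎

### C.2 Proof of Theorem 2.2(a)

Here and in C.3, asymptotic notation refers to $d\to\infty$ with $\delta$ fixed, uniformly in $R$ and $k$. Put $\epsilon=d^{-\delta/20}$, $K=k+4$ and $\tau=\tau(K,s)$. Since $K\le(1-\delta)\kappa$, Lemma A.1 gives

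$$
\max\{K\tau,\ \Lambda(k,s)+4\tau\}\le\Lambda(K,s)\le(1-\delta/2)\log d.\tag{10}
$$

**Case 1:** $k\le d^{1-\delta/4}$. We check (1). From $s=\sqrt K(e^\tau-e^{-\tau})$ we get

$$
s^2+s\sqrt K\le2s\sqrt Ke^\tau=2Ke^{2\tau}(1-e^{-2\tau})\le4K\tau e^{2\tau}.
$$

Hence $L\le5e^{2\tau}\log d$. By Lemma A.2 and (10),

$$
L^2W_k(s)\le25e^{4\tau+\Lambda(k,s)}\log^2d\le25d^{1-\delta/2}\log^2d .
$$

If $k\le\log d$, then $L^2k\le L^2W_k(s)\log d$. Otherwise $\tau\le1$ by (10), and $L^2k=O(d^{1-\delta/4}\log^2d)$. As $\epsilon^{-2}=d^{\delta/10}$, condition (1) holds for large $d$. Lemma 2.3 gives the subspace.

**Case 2:** $k>d^{1-\delta/4}$. We project at random and then null the top eigenvectors of a weighted covariance. Let $k'=k+\lceil d^{1-\delta/3}\rceil$, which is at most $d$ for large $d$. Let $s'=R/\sqrt{d-1}$, and let $F$ be a uniformly random $k'$-dimensional subspace.

A standard Gaussian vector in $\mathbb R^d$ is a uniform unit vector times an independent length. The mean of that length is at least $\sqrt{d-1}$, by Lemma A.2 with $t=0$. Jensen's inequality in the length gives, for every word $v$,

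$$
\mathbb E_F\,e^{\|P_Fv\|}\le e^{s'^2/2}W_{k'}(s').
$$

By (10), $s=2\sqrt K\sinh\tau=o(1)$. By Lemma A.1(i),

$$
\Lambda(k',s')\le\frac{k'}k\,\frac{s'}s\,\Lambda(k,s)\le(1-\delta/2)\log d+o(1).
$$

So some $F$ satisfies $\mathbb E_we^{\|P_Fv(w)\|}\le2d^{1-\delta/2}$. Fix it, write $u(w)=P_Fv(w)$, and consider the operator on $F$ given by

$$
S=\mathbb E_w\left[\omega(\|u(w)\|)\,u(w)u(w)^\top\right].
$$

Its trace is at most $2d^{1-\delta/2}$. By (4), $1\le z(c)\le1+c^\top Sc$ for unit $c\in F$. At most $2d^{1-\delta/2}/\epsilon\le k'-k$ eigenvalues of $S$ exceed $\epsilon$. Nulling their eigenvectors leaves at least $k$ dimensions, on which $I\ge1/(1+\epsilon)\ge1-\epsilon$. ∎

### C.3 Proof of Theorem 2.2(b)

By monotonicity in $E$, it suffices to treat subspaces of dimension $k=\lceil(1+\delta)\kappa+5\rceil\ge6$. We may assume $k\le d$. By Lemma A.1,

$$
s\sqrt k\ge\Lambda(k-2,s)\ge\sqrt{1+\delta}\,\log d\ge(1+\delta/3)\log d .\tag{11}
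$$

If $k\ge\log^2d$, use the cross-polytope. With $r=(1+\delta/3)\log d$, the bound (3) gives $I(E,b)\le2e\,d^{-\delta/3}$, which is enough. From now on assume $k<\log^2d$.

**Step 1:** the scale of the words. Define $t>0$ by $\Lambda(k-2,t)=(1+\delta/6)\log d$. We claim that

$$
(1+\delta/7)\,t\le s,\qquad t\le d^{7/24}\log d,\qquad \frac{W_k(t)}{1+t}\ge\frac{d^{1+\delta/6}}{2\sqrt k}.\tag{12}
$$

For the first bound, (11) and Lemma A.1(i) give $s/t\ge(1+\delta/3)/(1+\delta/6)\ge1+\delta/7$. For the second, $t\le\sqrt k\,e^{\tau(k-2,t)}$, and $\tau(k-2,t)\le\Lambda(k-2,t)/4$ by Lemma A.1(ii). For the third, Lemmas A.2 and A.1(ii) give

$$
\log W_k(t)\ge\Lambda(k-2,t)+\tau(k-1,t),
$$

and $e^{\tau(k-1,t)}\ge(1+t)/(2\sqrt k)$.

**Step 2:** the level of the peaks. Let $\xi=t\|g\|$ with $g$ standard Gaussian in $\mathbb R^k$. We claim that there is $r$ with $0\le r\le t^2+t\sqrt k+2(1+t)$ such that $p=\Pr(\xi\ge r)$ satisfies

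$$
pe^r\ge\frac{\mathbb Ee^\xi}{6(1+t)}=\frac{e^{t^2/2}W_k(t)}{6(1+t)}.\tag{13}
$$

Let $\xi'$ be $\xi$ reweighted by $e^\xi$, and let $T$ be an independent standard exponential variable. The density of $\xi'-T$ at $x$ is $e^x\Pr(\xi\ge x)/\mathbb Ee^\xi$. By Lemma A.2, its mean is at most $t^2+t\sqrt k$ and its variance is at most $t^2+1$.

By Chebyshev's inequality, the interval of radius $2(1+t)$ about the mean has mass at least $3/4$. So the density is at least $1/(6(1+t))$ at some point $r$ of that interval. If $r<0$, replace it by $0$, where the density is larger. This proves the claim.

**Step 3:** the vocabulary. Let

$$
N=\left\lceil\frac{6dk\log(3d)}{p}\right\rceil,\qquad M=Np\le6dk\log(3d)+1 .
$$

Draw $v_1,\dots,v_N$ independently from $\mathcal N(0,t^2\mathrm{Id}_d)$, and take the words $\pm v_i$.

By (13), $1/p\le6(1+t)e^r$, so (12) gives $\log N=o(d)$. By Gaussian concentration, all the norms are at most $(1+\delta/7)t\sqrt d$, except with probability at most $2Ne^{-\delta^2d/98}=o(1)$. By (12), the radius is then at most $\min\{R,d\}$.

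**Step 4:** one subspace. Fix a $k$-dimensional $E$. The variables $\xi_i=\|P_Ev_i\|$ are independent copies of $\xi$. The probability that none of them reaches $r$ is at most $e^{-M}$.

The variables $Y_i=\Phi(\min\{\xi_i,r\})/\Phi(r)$ lie in $[0,1]$. By (2), their sum has mean between $M$ and $Ne^{t^2/2}/\Phi(r)$. By the Chernoff bound, the sum exceeds twice its mean with probability at most $e^{-M/3}$.

Outside these two events, Lemma 3.1 and (13) give

$$
I(E)\le4Ne^{t^2/2-r}\le\frac{24M(1+t)}{W_k(t)}.\tag{14}
$$

**Step 5:** all subspaces. Take a $(1/d)$-net, in operator norm, of the $d\times k$ matrices with orthonormal columns. It can be chosen with at most $(3d)^{dk}$ points. Since $M\ge6dk\log(3d)$, the bound (14) holds for the column spaces of all net points, except with probability at most $2(3d)^{-dk}$. Fix a vocabulary for which this and the radius bound of Step 3 both hold.

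If $\|G-G'\|\le1/d$, then $|\log z(Gy)-\log z(G'y)|\le1$ for every unit $y$, because the radius is at most $d$. So (14) holds for every $k$-dimensional $E$ with an extra factor $e^2$. By Lemma 3.1 and (12), for every such $E$ and every $b$,

$$
I(E,b)\le48e^2\sqrt k\,M\,d^{-1-\delta/6}=O\left(d^{-\delta/6}\log^4d\right).
$$

For large $d$ this is at most $d^{-\delta/20}$. ∎
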